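# A differential homotopy theorem for incremental stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** For incrementally bounded operators on $L_2$, with no smoothness assumed, the gain bound in the incremental homotopy theorem of [1] need only be verified for the linearizations, at the points where these exist. A first consequence is that the closed Scaled Relative Graph of such an operator has the same outer boundary as the closed union of the graphs of its linearizations. A second is a stability theorem for differential IQCs. A counterexample shows that verifying the bound at almost every point is not enough, even for causal operators.

## I. Introduction

An incremental property of a nonlinear system can be established in two ways. One is to compare pairs of trajectories. This is the route of Chaffey, Kharitenko, Forni and Sepulchre [1], who adapt the homotopy argument of Megretski and Rantzer [2]. They show that a loop of incrementally bounded operators has a solution for every input, provided its solutions obey a uniform incremental bound as the feedback is scaled from zero to one. The bound is verified with Scaled Relative Graphs (SRGs) [3], [4] or Integral Quadratic Constraints (IQCs). The other way is to linearize along each trajectory and integrate the resulting estimates [5]–[7]. This leaves only linear problems, but is normally applied to systems already known to be differentiable and well-posed.

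This note asks whether the hypothesis of [1] can be verified on linearizations alone. The question makes sense without further assumptions, since an incrementally bounded operator on $L_2$ is Gâteaux differentiable almost everywhere. The answer depends on which linearizations are tested. If all of them are tested, it is yes, with no loss in the gain bound (Theorem 2 and Corollary 1). If a set of measure zero is left out, it is no (Theorem 4).

The closest earlier results are inverse function theorems. The Hadamard–Lévy theorem [8] requires a continuous Fréchet derivative, which a static map on $L_2$ has only if it is linear. Ekeland [9] obtains existence of solutions from Gâteaux derivatives, but needs them at every point. Clarke's theorem [10] and its Banach space extensions [11] allow nonsmooth maps, but test a convex hull of linear operators. In $\mathbb R^n$, Kovalev and Onninen [12] dispense with convexity: they deform a map to the identity, under a condition which keeps its Jacobians away from negative eigenvalues almost everywhere. Theorem 2 is an infinite-dimensional counterpart of their result for Lipschitz maps. Two obstacles are new in this setting. A bi-Lipschitz bijection can have a derivative which is not onto [13], and it need not preserve null sets [14]. Both are avoided by running the homotopy a second time, backwards, on the derivative of the closed loop.

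The main application is a mean value theorem without convexification: the SRG of an incrementally bounded operator lies in the closed union of the SRGs of its linearizations, with the holes filled in (Theorem 3). Its outer boundary is thus determined by SRGs of linear operators, which are described in [15]. The resulting separation test needs no chord property, as in the work of Chen, Khong and Sepulchre [16], [17]. Those papers assume well-posedness and allow an unbounded component. Here well-posedness is a conclusion, and both components must be incrementally bounded.

Section II fixes notation, and Section III proves the homotopy theorem. Sections IV and V apply it to SRGs and IQCs. Section VI gives the counterexample.

## II. Preliminaries

### A. Signals and systems

Throughout, $X$ and $Z$ are separable real Hilbert spaces, and $L_2=L_2([0,\infty);\mathbb R^n)$. For $H:X\to Z$, let $\|H\|_\Delta$ and $m(H)$ be the supremum and the infimum of
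$$\frac{\|H(x_1)-H(x_2)\|}{\|x_1-x_2\|},\qquad x_1\ne x_2 .$$
We call $H$ *incrementally bounded* if its incremental gain $\|H\|_\Delta$ is finite.

Given $H_1,H_2:L_2\to L_2$, write $\gamma_i=\|H_i\|_\Delta$. The loop
$$e=u-\tau H_2(y),\qquad y=H_1(e) \tag{1}$$
defines the relation $[H_1,\tau H_2]$, consisting of the pairs $(u,y)=(e+\tau H_2H_1(e),H_1(e))$.

We use the incremental small gain theorem [1, Theorem 1] in the following form.

**Lemma 1.** *If $F:X\to X$ is a bijection and $\|F'-F\|_\Delta<m(F)$, then $F'$ is a bijection and $m(F')\ge m(F)-\|F'-F\|_\Delta$.*

*Proof.* We have $F'=(I+(F'-F)F^{-1})F$, and $(F'-F)F^{-1}$ is a contraction. The bound follows from the triangle inequality. ∎

### B. Linearizations

An incrementally bounded $H$ is *differentiable* at $x$ if there is a bounded linear operator $DH(x)$ such that
$$H(x+tv)=H(x)+tDH(x)v+o(t)\qquad\text{for every }v.$$
For incrementally bounded operators, this Gâteaux derivative obeys the chain rule.

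A Borel set is *Gauss null* if it has measure zero for every nondegenerate Gaussian measure, centred or not. *Almost every* means outside such a set. We use the following form of Rademacher's theorem; see [18] and [19, Chapter 6].

**Theorem 1.** *An incrementally bounded operator $H:X\to Z$ is differentiable at almost every point.*

The next lemma is standard.

**Lemma 2.** *Let $H:X\to Z$ be incrementally bounded, let $v\in X$, and let $C\subseteq Z$ be closed and convex. If $DH(x)v\in C$ for almost every $x$, then $H(x+v)-H(x)\in C$ for every $x$.*

*Proof.* Let $N$ be the exceptional set and $\mu$ a nondegenerate Gaussian measure. Then $\mu(N-tv)=0$ for each $t$. By Fubini's theorem, $\mu$-almost every $x$ satisfies $x+tv\notin N$ for almost all $t\in[0,1]$. For these $x$,
$$H(x+v)-H(x)=\int_0^1DH(x+tv)v\,dt\in C.$$
These $x$ are dense, and $H$ is continuous. ∎

Call $N\subseteq X$ *thin* if some incrementally bounded operator, from $X$ to a separable Hilbert space, is differentiable at no point of $N$ (compare [20]). Finite unions of thin sets are thin, and each thin set lies in a Gauss null set.

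For each incrementally bounded $H$, fix a thin set $N$ containing the points at which $H$ is not differentiable, and put
$$\mathcal L(H)=\{DH(x)\mid x\notin N\}.$$
The results below hold for every choice of $N$. The smallest choice gives the set of all linearizations of $H$.

### C. Scaled Relative Graphs

For $v\ne0$, write $y=av+y^\perp$ with $y^\perp\perp v$, and set
$$z(v,y)=a+j\,\frac{\|y^\perp\|}{\|v\|}.$$
This number has modulus $\|y\|/\|v\|$, and its argument is the angle between $v$ and $y$. The set $\operatorname{SRG}(H)$ consists of the numbers $z(x_1-x_2,H(x_1)-H(x_2))$, $x_1\neq x_2$, and their conjugates.

**Lemma 3.** $\|y_1-y_2\|\ge|z(v,y_1)-z(v,y_2)|\,\|v\|$.

*Proof.* We have $\|y_1-y_2\|^2=(a_1-a_2)^2\|v\|^2+\|y_1^\perp-y_2^\perp\|^2$. Apply the reverse triangle inequality to the last term. ∎

## III. Differential homotopy

The theorem of this section concerns a general path of operators, since a curved path is needed in Section IV. Each small gain step along the path loses part of the lower bound, and the linearizations are used to recover it. This requires the following property.

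**Definition 1.** An incrementally bounded bijection $F:X\to X$ with $m(F)>0$ is *regular* if, for every thin set $N$ and almost every $u$, the point $x=F^{-1}(u)$ lies outside $N$, and $DF(x)$ and $D(F^{-1})(u)$ exist and are inverse to each other.

**Theorem 2 (Differential homotopy).** *Let $F_\tau:X\to X$, $\tau\in[0,1]$, be incrementally bounded operators such that*

*(i) $F_0$ is linear and invertible, and $\|F_\nu-F_\tau\|_\Delta\to0$ as $\nu\to\tau$;*

*(ii) there exists $r>0$ such that $m(A)\ge r$ for all $\tau\in[0,1]$ and all $A\in\mathcal L(F_\tau)$.*

*Then every $F_\tau$ is a regular bijection, and $m(F_\tau)\ge r$.*

The proof rests on one lemma.

**Lemma 4.** *Let $F_0,\dots,F_k:X\to X$ be incrementally bounded, with $F_0$ linear and invertible. Suppose that $m(F_i)\ge c$ for $0\le i\le k$, and that $\|F_i-F_{i-1}\|_\Delta\le\delta<c$ for $1\le i\le k$. Then $F_k$ is regular.*

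*Proof.* By Lemma 1, $F_k$ is a bijection. Let $G=F_k^{-1}$. Let $N$ be thin, and let $K$ be an incrementally bounded operator which is differentiable at no point of $N$.

By Theorem 1, the operators $G$, $KG$ and $F_0G,\dots,F_kG$ are all differentiable at almost every $u$. Fix such a $u$, and put
$$x=G(u),\qquad B=DG(u),\qquad B_i=D(F_iG)(u).$$
Passing to the limit in difference quotients gives
$$\|B_iv-B_{i-1}v\|\le\delta\|Bv\|\le\frac{\delta}{c}\|B_iv\|\qquad\text{for all }v.$$
If $B_i$ is invertible, then $\|I-B_{i-1}B_i^{-1}\|\le\delta/c<1$, so $B_{i-1}$ is invertible. Since $B_k=I$, downward induction shows that $B_0=F_0B$ is invertible. Hence so is $B$.

Now let $L$ be any incrementally bounded operator such that $LG$ is differentiable at $u$. For each $v$ we have $G(u+tB^{-1}v)=x+tv+o(t)$, and therefore
$$L(x+tv)=LG(u+tB^{-1}v)+o(t)=L(x)+tD(LG)(u)B^{-1}v+o(t).$$
So $L$ is differentiable at $x$. Taking $L=K$ shows that $x\notin N$. Taking $L=F_k$ shows that $DF_k(x)=B^{-1}$. ∎

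*Proof of Theorem 2.* Fix $\tau$. By (i), there is a partition $0=\tau_0\le\dots\le\tau_k=\tau$ with $\|F_{\tau_i}-F_{\tau_{i-1}}\|_\Delta\le r/3$. The operator $F_0$ is its own linearization, so $m(F_0)\ge r$.

Suppose that $m(F_{\tau_l})\ge r$ for all $l<i$. Then $m(F_{\tau_i})\ge2r/3$, and Lemma 4 shows that $F_{\tau_i}$ is regular. For almost every $u$, the derivative of $F_{\tau_i}^{-1}$ is therefore the inverse of a member of $\mathcal L(F_{\tau_i})$, and has norm at most $1/r$. Lemma 2 gives $\|F_{\tau_i}^{-1}\|_\Delta\le1/r$, that is, $m(F_{\tau_i})\ge r$. The result follows by induction. ∎

For the loop (1), we obtain an exact linearized form of [1, Theorem 2].

**Corollary 1.** *Let $H_1,H_2:L_2\to L_2$ be incrementally bounded, let $H=(H_1,H_2H_1):L_2\to L_2\times L_2$, and let $\gamma>0$. The following are equivalent:*

*(a) $\|Av\|\le\gamma\|v+\tau Bv\|$ for all $(A,B)\in\mathcal L(H)$, $\tau\in[0,1]$ and $v\in L_2$;*

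*(b) for all $\tau\in[0,1]$, $[H_1,\tau H_2]$ is an operator with domain $L_2$ and incremental gain at most $\gamma$.*

*When they hold,*
$$\|[H_1,H_2]\|_\Delta=\sup_{(A,B)\in\mathcal L(H)}\|A(I+B)^{-1}\|.$$

*Proof.* Put $F_\tau=I+\tau H_2H_1$, and assume (a). Difference quotients give $\|Bv\|\le\gamma_2\|Av\|$, so
$$\|v\|\le(1+\gamma\gamma_2)\|v+\tau Bv\|.$$
Theorem 2 thus applies to $F_\tau$, and also to each linear path $I+\tau B$. Hence $[H_1,\tau H_2]=H_1F_\tau^{-1}$ is defined on $L_2$. At almost every point its derivative is $A(I+\tau B)^{-1}$ for some $(A,B)\in\mathcal L(H)$. Lemma 2 gives (b), and the inequality $\le$ in the formula.

Conversely, (b) says that
$$\|H_1(e+tv)-H_1(e)\|\le\gamma\|F_\tau(e+tv)-F_\tau(e)\|.$$
Dividing by $|t|$ and letting $t\to0$ gives (a). The same argument at $\tau=1$, with $\|[H_1,H_2]\|_\Delta$ in place of $\gamma$, gives the inequality $\ge$. ∎

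The operator $B$ need not be a product of linearizations, because $H_2$ may be differentiable at no point of the range of $H_1$. It is nevertheless enough to test such products.

**Corollary 2.** *Let $H_1,H_2:L_2\to L_2$ be incrementally bounded, and suppose that*
$$\|A_1v\|\le\gamma\|v+\tau A_2A_1v\| \tag{2}$$
*for all $A_i\in\mathcal L(H_i)$, $\tau\in[0,1]$ and $v\in L_2$. Then statement (b) of Corollary 1 holds. Moreover, the two-input loop $e=u-\tau H_2(y)$, $y=H_1(e)+d$ has a unique solution for every $(u,d)$, and the map $(u,d)\mapsto(e,y)$ is incrementally bounded.*

*Proof.* On $L_2\times L_2$, follow the path $(e,y)\mapsto(e,y-\nu H_1(e))$, $\nu\in[0,1]$, and then the path
$$F_\tau(e,y)=(e+\tau H_2(y),\ y-H_1(e)).$$
Omit the thin set on which $e$ or $y$ lies in the thin set chosen for $H_1$ or $H_2$, respectively.

The first path starts at $I$, and its linearizations are bounded below by $1/(1+\gamma_1)$. On the second, let $(p,q)=(v+\tau A_2w,\ w-A_1v)$. Then $v+\tau A_2A_1v=p-\tau A_2q$, so (2) gives
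$$\|w\|\le\gamma\|p\|+(1+\gamma\gamma_2)\|q\|,\qquad\|v\|\le\|p\|+\gamma_2\|w\|. \tag{3}$$
By Theorem 2, $F_\tau$ is regular, which proves the two-input statement. By (3), the derivative of $(u,d)\mapsto y$ in a direction $(p,0)$ has norm at most $\gamma\|p\|$ almost everywhere. Lemma 2 gives the gain bound for every $d$, including $d=0$. ∎

The next example shows the advantage of avoiding convex hulls.

**Example 1.** Let $n=2$ and identify $\mathbb R^2$ with $\mathbb C$. Let $\theta(s)$ be $\frac14\log s$, clipped to $[-2\pi/3,2\pi/3]$, and set
$$H_2(y)(t)=2e^{j\theta(|y(t)|)}y(t).$$
Let $H_1$ be any operator with $\|H_1-I\|_\Delta\le1/4$. Each $A_2$ is within $1/2$ of $2R$, where $R$ is a pointwise rotation through angles of at most $2\pi/3$. Hence
$$\|v+2\tau Rv\|\ge\tfrac{\sqrt3}{2}\max(1,2\tau)\|v\|,\qquad\|\tau A_2A_1-2\tau R\|\le\tfrac9{16}\cdot2\tau .$$
Since $9/16<\sqrt3/2$, Corollary 2 applies. However, every ball in $L_2$ contains two points at which the linearizations of $H_2$ average to $-I$ on a short time interval. So even for $H_1=I$, the convex hull of the linearizations over any ball violates (2).

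## IV. SRGs of linearizations

For an incrementally bounded $H$, define the compact set
$$\mathcal D(H)=\operatorname{cl}\bigcup_{A\in\mathcal L(H)}\operatorname{SRG}(A).$$
Lemma 2 places $\operatorname{SRG}(H)$ in every closed disc which is centred on the real axis and contains $\mathcal D(H)$. Theorem 2 gives much more. The proof uses the scaled rotations of [3], whose SRGs are conjugate pairs of points.

**Theorem 3.** *Let $H:L_2\to L_2$ be incrementally bounded, and let $\Omega$ be the unbounded component of $\mathbb C\setminus\mathcal D(H)$. Then*
$$\mathcal D(H)\subseteq\operatorname{cl}\operatorname{SRG}(H)\subseteq\mathbb C\setminus\Omega .$$
*In particular, $\mathcal D(H)$ and $\operatorname{cl}\operatorname{SRG}(H)$ have the same outer boundary $\partial\Omega$.*

*Proof.* The points $z(v,(H(x+tv)-H(x))/t)$ belong to $\operatorname{SRG}(H)$. By Lemma 3, they converge to $z(v,DH(x)v)$ whenever $DH(x)$ exists. This gives the first inclusion.

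For the second, let $v=x_1-x_2\neq0$ and $y=H(x_1)-H(x_2)$. The set $\Omega$ is symmetric about the real axis, so it suffices to derive a contradiction from $\omega:=z(v,y)\in\Omega$.

Choose an orthonormal basis $f_1,f_2,\dots$ of $L_2$ with $v=\|v\|f_1$ and $y^\perp=\|y^\perp\|f_2$. Define $Jf_{2i-1}=f_{2i}$ and $Jf_{2i}=-f_{2i-1}$, and put
$$W_\zeta=(\operatorname{Re}\zeta)I+(\operatorname{Im}\zeta)J,\qquad\zeta\in\mathbb C.$$
Then $W_\omega v=y$, and $z(w,W_\zeta w)\in\{\zeta,\bar\zeta\}$ for every $w\ne0$. Lemma 3 gives
$$m(W_\zeta-A)\ge\operatorname{dist}(\zeta,\mathcal D(H))\qquad\text{for all }A\in\mathcal L(H). \tag{4}$$

Fix a real number $\zeta_0>\|H\|_\Delta$. It lies in the connected open set $\Omega$, so some path $\zeta(\tau)$ in $\Omega$ joins $\zeta_0$ to $\omega$. Consider the path of operators $\zeta_0I-\nu H$, $\nu\in[0,1]$, followed by $W_{\zeta(\tau)}-H$. On the first part, the linearizations are bounded below by $\zeta_0-\|H\|_\Delta$. On the second, they are uniformly bounded below by (4) and compactness of the path.

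By Theorem 2, $W_\omega-H$ is injective. But it takes the same value at $x_1$ and $x_2$. ∎

The separation test of [1, Corollary 1] can accordingly be carried out on linearizations.

**Corollary 3.** *Let $H_1,H_2:L_2\to L_2$ be incrementally bounded. Suppose there exists $r>0$ such that*
$$\operatorname{dist}\big(\mathcal D(H_1)^{-1},-\tau\mathcal D(H_2)\big)\ge r\qquad\text{for all }\tau\in(0,1].$$
*Then the conclusions of Corollary 2 hold with $\gamma=1/r$.*

*Proof.* Let $w=A_1v$, which we may assume is nonzero. Then $z(w,v)\in\mathcal D(H_1)^{-1}$ and $z(w,-\tau A_2w)\in-\tau\mathcal D(H_2)$. Lemma 3 gives $\|v+\tau A_2w\|\ge r\|w\|$. This extends to $\tau=0$ by continuity, and is (2). ∎

The following example shows that $\mathcal D(H)$ does not determine whether its holes belong to the SRG. It also shows that the homotopy cannot be omitted from Corollary 1.

**Example 2.** Let $n=1$ and $H(x)(t)=|x(t)|$. This operator is differentiable exactly when $x(t)\ne0$ almost everywhere, and $DH(x)$ is multiplication by $\operatorname{sign}x(t)$. So $\mathcal D(H)$ is the unit circle. If $x$ takes both signs, the linear operator $DH(x)$ has the same set $\mathcal D$, and its SRG is this circle.

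The SRG of $H$, however, is the closed unit disc. Indeed, let $v\ge0$ and $a\in[0,1]$, and take $x_1=(1\pm a)v/2$ and $x_2=x_1-v$, with the sign chosen freely at each time. Then $H(x_1)-H(x_2)=\pm av$, and these pairs trace the circle of radius $a$.

Now take $H_1=I$ and $H_2=H-I$. At $\tau=1$, every linearized closed loop is memoryless and has gain one. The loop itself reads $|y|=u$, and has no solution unless $u\ge0$.

## V. Differential IQCs

For a bounded self-adjoint operator $\Pi$ on $L_2\times L_2$, write $\sigma_\Pi(h)=\langle h,\Pi h\rangle$. This includes the frequency domain multipliers of [2]. Integrating a differential IQC along a straight line requires a single multiplier, with $\sigma_\Pi$ concave in its second argument. The following corollary needs neither condition for stability. It also shows that, given the condition on $H_1$, the incremental IQC in [1, Corollary 2] follows from its differential form.

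**Corollary 4.** *Let $H_1:L_2\to L_2$ be bounded and linear, and let $H_2:L_2\to L_2$ be incrementally bounded. Suppose there exist $M,\varepsilon>0$ such that, for each $A\in\mathcal L(H_2)$ and $\tau\in[0,1]$, some $\Pi$ with $\|\Pi\|\le M$ satisfies*
$$\sigma_\Pi(w,-\tau Aw)\ge0,\qquad\sigma_\Pi(H_1v,v)\le-\varepsilon\|v\|^2\qquad\text{for all }v,w\in L_2. \tag{5}$$
*Then $[H_1,H_2]$ has domain $L_2$ and is incrementally bounded. If one $\Pi$ serves for all $A$ and $\tau$, then also*
$$\sigma_\Pi\big(y_1-y_2,\ -\tau(H_2(y_1)-H_2(y_2))\big)\ge0$$
*for all $y_1,y_2\in L_2$ and $\tau\in[0,1]$.*

*Proof.* Put $h_1=(H_1v,v)$, $h_2=(H_1v,-\tau AH_1v)$ and $p=v+\tau AH_1v$. Since $h_1-h_2=(0,p)$,
$$\varepsilon\|v\|^2\le\sigma_\Pi(h_2)-\sigma_\Pi(h_1)=\langle h_2-h_1,\Pi(h_1+h_2)\rangle\le M(1+2\gamma_1+\gamma_1\gamma_2)\|p\|\|v\|.$$
This gives (2) for some $\gamma$, and Corollary 2 proves the first claim.

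For the second, let $F_\tau=I+\tau H_1H_2$. Taking $v=-\tau Aw$ in (3) gives
$$\|w\|\le(1+\gamma\gamma_2)\|w+\tau H_1Aw\|,$$
so $F_\tau$ is regular by Theorem 2. Define $\Gamma(d)=(y,-\tau H_2(y))$, where $y=F_\tau^{-1}(d)$. For each $q$ and almost every $d$, the vector $D\Gamma(d)q$ has the form $(w,-\tau Aw)$ and lies in
$$C_q=\{(w,v)\mid w-H_1v=q,\ \sigma_\Pi(w,v)\ge0\}.$$
By the second inequality in (5), $\sigma_\Pi$ is concave on the affine subspace $w-H_1v=q$. So $C_q$ is closed and convex, and Lemma 2 gives $\Gamma(d+q)-\Gamma(d)\in C_q$ for every $d$. Take $d=F_\tau(y_2)$ and $q=F_\tau(y_1)-d$. ∎

## VI. Relaxing the assumption on the exceptional set

By Lemma 2, an open-loop gain can be computed from almost every linearization. In $\mathbb R^n$, bi-Lipschitz maps preserve null sets, so the proof of Theorem 2 also works with null sets in place of thin sets. In $L_2$, this relaxation fails.

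**Theorem 4.** *There exist an incrementally bounded $H_2:L_2\to L_2$ and a closed Gauss null set $N$ such that*
$$m(I+\tau DH_2(x))\ge1/6$$
*for all $\tau\in[0,1]$ and every $x\notin N$ at which $H_2$ is differentiable, while the loop $[I,H_2]$ has no solution for one input and infinitely many for another.*

The construction cancels the identity in one direction. It then hides the cancellation by coupling this direction to many others, in a way that is effective only near a sequence of hyperplanes. Small oscillations into unused directions go back to Nash [21]. The use of a three-dimensional grid, which has too many cells for a square-summable sequence to affect most of them, is inspired by Preiss and Tišer [22].

*Proof.* Identify $L_2$ isometrically with $X=\mathbb R^3\oplus\ell_2(\mathbb N\times\mathbb Z^3)$. Write its points as $x=(s,y)$ and its basis as $\mathsf e_1,\mathsf e_2,\mathsf e_3,\mathsf e_{k,q}$. Put $v_1=\langle v,\mathsf e_1\rangle$.

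*Step 1: construction.* Fix a smooth nonzero $\chi:\mathbb R^3\to[0,1]$ with compact support in $(0,1)^3$. Fix a smooth $\phi:\mathbb R\to[-2,2]$ whose derivative has compact support, takes values in $[0,1]$, and equals $1$ on $[-1,1]$. For integers $n_k\ge2^k$, chosen below, put
$$\ell_k=n_k^{-5},\qquad\lambda_k=2\pi n_k^6,\qquad\rho_k=n_k^{-7},\qquad c_{k,q}(s)=\chi(s/\ell_k-q)\cos(\lambda_ks_1).$$
Define
$$P_k=\frac{\sin(\lambda_ks_1)}{\lambda_k}\sum_q\chi(s/\ell_k-q)\,\mathsf e_{k,q},\qquad g_k=\rho_k\sum_qc_{k,q}(s)\,\phi(y_{k,q}/\rho_k),$$
$$b_k=\sum_qc_{k,q}(s)\,\mathsf e_{k,q},\qquad\beta_k=\sum_qc_{k,q}(s)\,\phi'(y_{k,q}/\rho_k)\,\mathsf e_{k,q}.$$
Near any point, at most one $q$ contributes to each sum. For fixed $k$, these maps are therefore smooth with bounded derivatives.

Let $a_k=\langle\beta_k,b_k\rangle$ and $d_k=\|b_k\|^2-a_k$. Both lie in $[0,1]$, and $\|\beta_k\|^2\le a_k\le\|b_k\|^2$. Define weights $w_k$ by $R_1=Q_1=1$ and
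$$w_k=R_kQ_k,\qquad R_{k+1}=R_k-w_k^2a_k,\qquad Q_{k+1}=Q_k(1-d_k/2).$$
The sequences $R_k\in[0,1]$ and $Q_k\in(0,1]$ are nonincreasing. For $l\ge k$ we have $w_l^2a_l=R_l-R_{l+1}$ and $w_l^2d_l\le2R_k(Q_l-Q_{l+1})$. Summing gives
$$\sum_{l\ge k}w_l^2\|b_l\|^2\le3R_k. \tag{6}$$

Put $U_k=w_k(P_k-g_k\mathsf e_1)$, and define $E_k$ by
$$DU_k(x)v=w_k\big(v_1b_k-\langle\beta_k,v\rangle\mathsf e_1\big)+E_k(x)v .$$
The weight $w_k$ is smooth, has a bounded derivative, and does not depend on $n_k$. Hence $\|U_k(x)\|$ and $\|E_k(x)\|$ are bounded, uniformly in $x$, by a constant independent of $n_k$ times
$$\lambda_k^{-1}+\rho_k+(\lambda_k\ell_k)^{-1}+\rho_k(\lambda_k+\ell_k^{-1})=O(1/n_k).$$
Choose the $n_k$ successively so that $\|U_k(x)\|\le2^{-k}$ and $\|E_k(x)\|\le2^{-k}/60$ for all $x$. Set
$$H_2(x)=-s_1\mathsf e_1+\sum_kU_k(x).$$

*Step 2: differentiability.* The vectors $b_l,\beta_l$ are orthogonal to $\mathsf e_1$ and to those with a different index. So (6) gives
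$$\Big\|\sum_{l=k}^{k'}DU_l(x)\Big\|\le\sqrt{3R_k(x)}+2^{-k}\qquad\text{for all }k'\ge k. \tag{7}$$
With $k=1$, this shows that $H_2$ is incrementally bounded.

Call $x$ *good* if $R_k(x)\to0$. At a good point, (7) shows that
$$Av=-v_1\mathsf e_1+\sum_kDU_k(x)v$$
converges in operator norm. Given $\eta>0$, choose $k$ so that the right side of (7) is less than $\eta$ at $x$. By continuity of $R_k$, this remains true on a ball about $x$, where $\sum_{l\ge k}U_l$ then has incremental gain at most $\eta$. The first $k-1$ terms are continuously differentiable. So, on a smaller ball, $H_2-A$ has incremental gain at most $3\eta$.

It follows that $DH_2(x)=A$, and that every linearization in some open ball about $x$ is within $1/60$ of $A$. Let $N$ be the complement of the union of these balls. It is closed and contains no good point.

*Step 3: the linearized bound.* At a good point, put $b=\sum w_kb_k$ and $\beta=\sum w_k\beta_k$. Then
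$$\langle\beta,b\rangle=\sum_k w_k^2a_k=1,\qquad\|\beta\|\le1,\qquad\|b\|^2\le3.$$
Write $v=v_1\mathsf e_1+v'$. Up to an error of norm at most $\|v\|/60$, the vector $v+\tau Av$ equals $p=p_1\mathsf e_1+p'$, where
$$p_1=(1-\tau)v_1-\tau\langle\beta,v'\rangle,\qquad p'=v'+\tau v_1b .$$
Thus
$$p_1+\tau\langle\beta,p'\rangle=(1-\tau+\tau^2)v_1.$$
Since $1-\tau+\tau^2\ge3/4$, we get $|v_1|\le\frac43\sqrt2\,\|p\|\le2\|p\|$. As $v=p'+v_1(\mathsf e_1-\tau b)$, this gives $\|v\|\le5\|p\|$. Every linearization outside $N$ therefore satisfies
$$m(I+\tau DH_2)\ge\tfrac15-\tfrac2{60}=\tfrac16.$$

*Step 4: almost every point is good.* We prove this for every Gaussian measure under which $s$ has a density.

By Gaussian regression, $y=y'+Ls$, where $L:\mathbb R^3\to\ell_2$ is linear and $y'$ is independent of $s$. Fix $y'$ and $r_0>0$. For $|s|\le r_0$,
$$|y_{k,q}|\le\alpha_{k,q}:=|y'_{k,q}|+r_0\|L^*\mathsf e_{k,q}\|,$$
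and $\alpha\in\ell_2$ because $L$ has finite rank. If $d_k(x)\ne0$, then $s$ lies in a cube $\ell_k(q+(0,1)^3)$ with $\alpha_{k,q}>\rho_k$. There are at most $\|\alpha\|^2/\rho_k^2$ such cubes, and their total volume is at most
$$\|\alpha\|^2\ell_k^3/\rho_k^2=\|\alpha\|^2/n_k.$$
This is summable in $k$. By the Borel–Cantelli lemma, almost surely $d_k=0$ for all large $k$.

Next, $\|b_k\|^2$ depends only on $s$ and is $\ell_k$-periodic in each variable. Its mean tends to $\kappa=\frac12\int\chi^2>0$. Hence $\int_S\|b_k\|^2\,ds\to\kappa|S|$ for boxes $S$, and so for all bounded measurable $S$. By dominated convergence, the set on which $\|b_k\|\to0$ has Lebesgue measure zero.

Almost surely, then, $\inf_kQ_k>0$ and $\sum_ka_k=\infty$. Since $\sum_kR_k^2Q_k^2a_k\le1$, this forces $R_k\to0$. In particular, $N$ is Gauss null.

*Step 5: the loop.* The first coordinate of $x+H_2(x)$ has modulus at most $\sum_k\|U_k(x)\|\le1$. So the input $2\mathsf e_1$ has no solution. Every $U_k$ vanishes when $s_2=0$, so each multiple of $\mathsf e_1$ is a solution for the input $0$. ∎

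This operator need not be causal. It can be made so using Larson's theorem [23]: given two continuous nests of closed subspaces in separable complex Hilbert spaces, some bounded invertible linear map carries one nest onto the other.

**Corollary 5.** *For $n=2$, there exist a causal, incrementally bounded $H:L_2\to L_2$ and $r>0$ such that, for almost every $x$, $m(I+\tau DH(x))\ge r$ for all $\tau\in[0,1]$, while the domain of $[I,H]$ is not $L_2$.*

*Proof.* Keep the notation of the last proof. Since $H_2(0)=0$, the formula $\mathbf H(x)(t)=H_2(x(t))$ defines an incrementally bounded operator on $L_2([0,\infty);X)$. By Step 5, $I+\mathbf H$ is not onto. If $x(t)$ is good for almost every $t$, dominated convergence shows that $\mathbf H$ is differentiable at $x$, with $m(I+\tau D\mathbf H(x))\ge1/6$.

Almost every $x$ has this property. Indeed, a nondegenerate Gaussian signal can be written as $x=f_0+\sum_{i\ge1}\xi_if_i$, where the $\xi_i$ are independent standard normal variables, $\sum\|f_i\|^2<\infty$, and $f_1,f_2,\dots$ have dense span. For almost every $t$, the $s$-components of the $f_i(t)$, $i\ge1$, span $\mathbb R^3$. Otherwise, a measurable choice of normal vectors would give a nonzero signal orthogonal to all these $f_i$. So Step 4 applies to $x(t)$ for almost every $t$, and Fubini's theorem proves the claim.

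Finally, give $X$ an orthogonal complex structure and identify $\mathbb R^2$ with $\mathbb C$. In both $L_2([0,\infty);X)$ and $L_2$, the subspaces of signals vanishing on $[0,t)$, $0\le t\le\infty$, form a continuous nest. Let $T$ carry the first nest onto the second, and put $H=T\mathbf HT^{-1}$.

If the difference of two inputs of $\mathbf H$ lies in a member of the first nest, so does the difference of the outputs. The same therefore holds for $H$ and the second nest, which means that $H$ is causal. Linear isomorphisms preserve Gauss null sets, so the remaining claims hold with $r=1/(6\|T\|\|T^{-1}\|)$. ∎
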